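# Phylogenetic Reconstruction with Insertions and Deletions: A Short Proof for Complete Trees of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Andoni, Braverman and Hassidim. For constant $d$, a complete $d$-ary evolutionary tree of depth $\log n$ can be recovered in polynomial time, with high probability, from sequences of length $O(\log^2 n)$. The assumptions are that the insertion and deletion probabilities are $O(1/\log^2 n)$, and that the substitution probabilities lie between $1/d$ and $\frac12-2\sqrt{(\log d)/d}$. The proof rests on two ideas:

1. Reconstruct each segment of the sequence separately and only up to a cyclic shift, so that an error in one segment cannot affect another.
2. Abandon a segment wherever an insertion or deletion gets in the way, and estimate correlations by a median over the segments.

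The error analysis needs no edit distance and no percolation estimates.

## 1 Introduction

Phylogenetic reconstruction asks for the evolutionary tree of a set of species, given only their present-day genetic sequences. When the only mutations are substitutions, the positions of the sequences evolve independently, and ancestors can be estimated by recursive majority. Insertions and deletions, or *indels*, obstruct this approach, because we no longer know which positions should vote together.

We use the model of Andoni, Braverman and Hassidim [ABH10]. The tree is a complete $d$-ary tree of depth $\log n$, where $d$ is a constant and logarithms are to base 2. Its root holds $k$ independent uniform bits, called *sites*. Along an edge $e$, each site of the parent is subject to three mutations, all independent of one another and across sites and edges:

1. With probability $p_s(e)$, its bit is flipped.
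2. With probability $p_d(e)$, it is deleted.
3. With probability $p_i(e)$, a new site with a uniform bit is inserted immediately to its right.

These probabilities are unknown and may differ from edge to edge, subject to
$$\mathscr P_{\min}<p_s(e)<\mathscr P_{\rm subs},\qquad p_i(e),\,p_d(e)<\mathscr P_{\rm id}.$$
The input is $d$ and the unordered list of the $n^{\log d}$ leaf sequences. The goal is to output the tree with its leaves correctly labeled.

### 1.1 Related Work

For substitutions alone, Mossel [Mos04] reconstructed balanced trees by alternately finding siblings and estimating their ancestors. For indels, Daskalakis and Roch [DR13] gave an algorithm that compares blocks of the leaf sequences and needs polynomial sequence length.

The theorem we reprove is Theorem 1.1 of [ABH10]. Its proof there keeps one reconstructed string for each vertex, approximately aligned to the true string. Badly aligned blocks can damage their neighbors. This damage is controlled by a coloring process on the tree, and siblings are found with a hybrid of edit distance and Hamming distance. (Our comparisons are with the 2010 text; a longer version is dated 2014.) From that paper we keep the level-by-level scheme, the bound on the number of indels along a path, and the step of shifting blocks before a majority vote. We also keep the observation that, for large $d$, reconstruction errors are rare enough to be treated as adversarial in the four-point test of [Bun71].

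The other close source is Andoni, Daskalakis, Hassidim and Roch [ADHR10], who estimate the root sequence when the tree is known. They align by thresholding correlations, discard vertices with troublesome indels, and run recursive majority against an adversary on a $(d-1)$-ary subtree of the remaining vertices. Our intact vertices and strong columns are variants of their stable subtrees and their adversarial majority. Their construction fails with small but non-negligible probability at each vertex, whereas finding the tree requires success at every vertex. We in effect run many copies of such a construction, arranged so that they fail independently.

Ganesh and Zhang [GZ19] allow constant, nearly balanced, insertion and deletion probabilities, and they reach the Kesten–Stigum threshold. They assume discretized edge lengths and need sequence length $\log^\kappa n$ for a sufficiently large $\kappa$, so their result does not give the theorem below. Following Roch [Roc08], they amplify success probabilities by a median-like rule over disjoint subtrees. Our median is over segments. Finally, combining noisy cyclic shifts of one signal is the familiar task of multireference alignment [BCSZ14].

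### 1.2 Our Results

**Theorem 1.1** *Fix $\mathscr P_{\min}>0$, a degree $d>1/\mathscr P_{\min}$, and arbitrary constants $\epsilon,C_3>0$. Suppose that*
$$\mathscr P_{\rm subs}\le \frac12-\frac{2\sqrt{\log d}}{\sqrt d},\qquad \mathscr P_{\rm id}<\frac{\epsilon}{\log^2 n},\qquad k>C_3\log^2 n .$$
*There is a deterministic algorithm, running in time polynomial in $n$, that recovers the complete $d$-ary tree of depth $\log n$ from its leaf sequences with probability $1-n^{-\omega(1)}$ as $n\to\infty$. The bound is uniform over the edge probabilities. The algorithm reads only the first $o(\log^2 n)$ bits of each leaf.*

This contains Theorem 1.1 of [ABH10], with their constants equal to $C_1=1/\mathscr P_{\min}$ and $C_2=2$. It is slightly stronger, since $\epsilon$ need not be small and $C_3$ need not be large. We do not treat the separate results of [ABH10] on binary trees and on general topologies.

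The only outside result used in the proof is the bounded differences inequality.

## 2 Preliminaries

Write $h=\log n$ for the depth, and write bits as $\pm1$. Asymptotic notation refers to $n\to\infty$ with $d,\epsilon,C_3$ fixed, and we assume throughout that $n$ is large. *With high probability* means with probability $1-2^{-\omega(h)}=1-n^{-\omega(1)}$. Such bounds survive a union bound over polynomially many events.

**Bounded differences** [McD89]. Let $f$ be a function of at most $m$ independent random variables, and suppose that changing any one of them changes $f$ by at most $b$. Then for $t>0$,
$$\Pr[f\ge \mathbb Ef+t],\ \ \Pr[f\le \mathbb Ef-t]\ \le\ \exp\left(-\frac{2t^2}{mb^2}\right).\tag{1}$$

**Correlations.** Let $\theta_e=1-2p_s(e)$, and let $\theta(u,v)$ be the product of $\theta_e$ over the path from $u$ to $v$. The hypotheses give
$$4\sqrt{(\log d)/d}\ \le\ \theta_e\ \le\ 1-2/d. \tag{2}$$
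In particular $d>16$, and $\theta(u,v)\ge16/d$ whenever $u$ and $v$ are siblings.

**Parameters.** With $\lambda=(\log h)^{1/3}$, set
$$\eta=d^{-3},\qquad L=\lceil \lambda h\rceil,\qquad M=L+2h,\qquad W=\lceil h/\lambda^2\rceil .$$
We need only the following properties of $L$, $M$ and $W$:
$$M=\omega(h),\qquad WM=o(h^2),\qquad W\log h=\omega(h),\qquad M\mathscr P_{\rm id}=O(h^{-1/2}).\tag{3}$$

**Segments.** Since $WL<k$, we can cut the first $WL$ sites of the root into $W$ consecutive *segments* of length $L$. A copied site stays in its segment, and an inserted site joins the segment of the site that produced it. Thus the sequence at every vertex begins with its $W$ segments, in order. The algorithm does not know where their boundaries are.

We generate the segments in two stages.

1. *The indel history.* For each edge $e$, segment $w$ and integer $j\ge1$, toss an insertion coin and a deletion coin, with heads probabilities $p_i(e)$ and $p_d(e)$. They govern the $j$th site of segment $w$ at the upper end of $e$, if there is such a site. Coins with $j\le M$ are called *low*. A root site or an inserted site, together with all its copies, forms a *column*.
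2. *The bits.* Independently for each column $c$, assign a bit $\sigma^c_v$ to *every* vertex $v$. Start with a uniform bit at the root, and flip along each edge $e$ with probability $p_s(e)$. Wherever column $c$ is present, its site holds the bit $\sigma_v^c$.

This produces the correct distribution, because the bit of a column at its vertex of birth is uniform and independent of the flips below that vertex. Given the history, $\mathbb E[\sigma_u^c\sigma_v^{c'}]$ equals $\theta(u,v)$ if $c=c'$, and equals $0$ otherwise.

**Words.** A *word* is a vector indexed by $\mathbb Z_M$. Its *rotations* are given by $(R^ry)_j=y_{j+r}$ for $r\in\mathbb Z_M$. Put
$$\langle y,z\rangle=\frac1M\sum_j y_jz_j,\qquad \operatorname{sim}(y,z)=\max_r|\langle y,R^rz\rangle| .$$
Note that $\operatorname{sim}(y,z)$ does not change when either word is rotated.

## 3 Overview of Techniques

The algorithm keeps $W$ words at each vertex, one for each segment. At a leaf, the word is a window of length $M$ around the expected location of the segment. The window contains the whole segment, at an unknown offset, together with a little junk. At an internal vertex, we rotate the words of the children until they match and then take a majority vote. Rotation discards nothing, so the proportion of junk does not grow as we climb the tree. We never need to learn the offset.

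An indel outside a segment moves that segment without altering it, and such a movement is absorbed by a rotation. An indel inside a segment may ruin the word of the parent, and we make no attempt to repair it. The vote tolerates one ruined child, so any given word is ruined with probability only $O(h^{-1/2})$. The events that can ruin different segments are independent. Hence at least half of the segments are ruined with probability $2^{-\Omega(W\log h)}=n^{-\omega(1)}$, and a median over the segments estimates every correlation.

Section 4 contains all the probabilistic arguments and does not mention the algorithm. Sections 5, 6 and 7 are deterministic.

## 4 Broken Vertices and Weak Columns

One recursion handles both indels and substitutions.

**Lemma 4.1** *Mark the internal vertices independently, each with probability at most $a\le 1/(2d^2)$. Working up from the leaves, call a vertex* bad *if it is marked or has at least two bad children. Then each vertex is bad with probability at most $2a$.*

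**Proof:** Leaves are never bad. The children of a vertex are bad independently, since their subtrees are disjoint. By induction, the vertex is bad with probability at most $a+\binom d2(2a)^2\le a+2d^2a^2\le 2a$. ∎

**Indels.** For a segment $w$, mark $v$ if some low coin of $w$ comes up heads on an edge from $v$ to a child. Call the resulting bad vertices *broken* in $w$, and the others *intact*. Lemma 4.1 applies with $a=2dM\mathscr P_{\rm id}$. So a vertex is broken in $w$ with probability $O(h^{-1/2})$.

**Substitutions.** For a column $c$, mark an internal vertex $v$ if
$$\sum_{u\text{ child of }v}\sigma^c_v\sigma^c_u\le 6 .$$
Call $c$ *weak* at the resulting bad vertices, and *strong* at the others. Each term records whether there is a flip on one edge, so the terms are independent, and so are the marks. By (2), the sum has mean at least $4s$, where $s=\sqrt{d\log d}>6$. By (1), a mark has probability at most $\exp(-(3s)^2/(2d))\le d^{-4}$. So, given the history, the columns are weak at $v$ independently, each with probability at most $2d^{-4}\le\eta/2$.

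**Lemma 4.2** *With high probability, for every vertex $v$ and every $w$, segment $w$ of $v$ has length between $L-h$ and $L+h$, and it lies within positions $(w-1)L-h+1,\dots,wL+h$ of the sequence at $v$.*

**Proof:** A path from the root to a leaf carries $2hWM$ low coins. By (3), their expected number of heads is $\mu\le 2hWM\mathscr P_{\rm id}=o(h)$. The probability of at least $h$ heads is at most $\mu^h/h!\le(e\mu/h)^h=2^{-\omega(h)}$. So with high probability every such path has fewer than $h$ heads among its low coins.

Now walk down a path. As long as only low coins have been used, fewer than $h$ indels have occurred in the segments. Every segment then has length at most $L+h\le M$, so the next edge also uses only low coins. Hence the segments undergo fewer than $h$ indels on the entire path. Each indel changes the length of a segment, and the position of a boundary, by at most one. ∎

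On this event, let $X_v^w$ be segment $w$ of $v$, padded on the right with zeros to form a word. We omit $w$ when it is fixed. Say that $u$ and $v$ have the *same layout* in $w$ if $X_u$ and $X_v$ hold the same columns in the same positions. Since only low coins are used, a vertex that is unmarked for $w$ has the same layout as all its children.

Call a segment $w$ *useful* for a pair $u,v$ if both of the following hold:

- $u$ and $v$ are intact in $w$;
- either $\theta(u,v)\le\eta$, or no vertex on the path from $u$ to $v$ is marked for $w$.

**Lemma 4.3** *With high probability, the conclusion of Lemma 4.2 holds, and so do the following statements, for all vertices $u,v$, all segments, and all $r\in\mathbb Z_M$.*

*(a) At most $\eta M$ positions of $X_v$ are padding or hold a column that is weak at $v$.*

*(b) $|\langle X_u,R^rX_v\rangle-\theta(u,v)\,m_r|\le\eta$, where $m_r$ is the fraction of positions at which $X_u$ and $R^rX_v$ hold the same column.*

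*(c) More than half of the segments are useful for $u,v$.*

**Proof:** There are polynomially many statements, so it suffices to prove each one with high probability. For (a) and (b), fix a history that satisfies the conclusion of Lemma 4.2.

(a) The padding occupies at most $3h\le\eta M/4$ positions. The expected number of weak columns is at most $\eta M/2$. By (1), their number exceeds $3\eta M/4$ with probability at most $\exp(-\eta^2M/8)=2^{-\omega(h)}$.

(b) The inner product has mean $\theta(u,v)m_r$ and depends on at most $2M$ independent columns. A column occurs at most once in each word, so changing its bits changes the inner product by at most $4/M$. By (1), the statement fails with probability at most $2\exp(-\eta^2M/16)=2^{-\omega(h)}$.

(c) Here we do not condition on the history. If $\theta(u,v)>\eta$, then the upper bound in (2) shows that the path from $u$ to $v$ has $O(1)$ vertices. So for every pair $u,v$, a segment fails to be useful with probability at most $q=O(h^{-1/2})$. This event depends only on the coins of that segment, so these events are independent. At least $W/2$ of them occur with probability at most
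$$2^Wq^{W/2}=2^{-\Omega(W\log h)}=2^{-\omega(h)}.\qquad∎$$

From now on, we fix an outcome for which all the conclusions of Lemma 4.3 hold.

## 5 The Algorithm

The algorithm computes a word $\hat X^w_v\in\{\pm1\}^M$ for every vertex $v$ and every segment $w$. At a leaf, this word consists of positions $(w-1)L-h+1,\dots,wL+h$ of the observed sequence, with $+1$ in any position that does not exist. At an internal vertex, it is obtained from the corresponding words of the children by the following procedure. Section 7 explains how the children are identified.

> **Algorithm 1:** Merge$(z_1,\dots,z_d)$
>
> 1. Search for a set $I\subset\{1,\dots,d\}$ of size $d-1$, and a rotation $y_i$ of $z_i$ for each $i\in I$, such that $\langle y_i,y_j\rangle\ge1/d$ for all distinct $i,j\in I$.
> 2. For the first choice found, return the position-wise majority of $(y_i)_{i\in I}$, breaking ties in favor of $+1$.
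> 3. If there is no such choice, return the all-ones word.

The search has $dM^{d-1}$ candidates, which is polylogarithmic in $n$.

Fix a segment. A word in $\{\pm1\}^M$ *represents* $v$ if it agrees with $X_v$ at every position that holds a column strong at $v$. It may be arbitrary elsewhere. We will maintain the following property in every segment.

> **Reconstruction guarantee.** If $v$ is intact, then some rotation of $\hat X_v$ represents $v$.

The guarantee holds at the leaves, because by Lemma 4.2 the window contains the whole segment.

**Lemma 5.1** *Let $y$ represent $u$ and let $z$ represent $v$. Then $\operatorname{sim}(y,z)\le\theta(u,v)+5\eta$. If $u$ and $v$ have the same layout, then also*
$$\langle y,z\rangle\ge\theta(u,v)-6\eta,\qquad\text{and}\qquad \langle y,R^rz\rangle\le5\eta\quad\text{for all }r\ne0 .$$

**Proof:** By Lemma 4.3(a), replacing $X_u,X_v$ by $y,z$ alters at most $2\eta M$ terms of the inner product, each by at most 2. With Lemma 4.3(b), this gives
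$$|\langle y,R^rz\rangle-\theta(u,v)m_r|\le5\eta\qquad\text{for all }r.$$
We always have $0\le m_r\le1$. If the layouts are the same, then $m_r=0$ for $r\ne0$, and $m_0\ge1-\eta$ by Lemma 4.3(a). ∎

## 6 Merging Preserves the Guarantee

**Lemma 6.1** *If the children $u_1,\dots,u_d$ of $v$ satisfy the reconstruction guarantee, then so does $v$, with $\hat X_v=\mathrm{Merge}(\hat X_{u_1},\dots,\hat X_{u_d})$.*

**Proof:** Fix a segment in which $v$ is intact. Then $v$ and its children have the same layout, and at most one child is broken. For each intact child $u_i$, let $z_i$ be a rotation of $\hat X_{u_i}$ that represents $u_i$.

*The search succeeds.* By Lemma 5.1, any two of the words $z_i$ have inner product at least $16/d-6\eta\ge1/d$. There are at least $d-1$ of them, so a valid choice exists.

*Every valid choice aligns the intact children.* Let $(y_i)_{i\in I}$ be the choice found, and let $J$ be the set of $i\in I$ for which $u_i$ is intact. Then $|J|\ge d-2$. Write $y_i=R^{r_i}z_i$ for $i\in J$. For distinct $i,j\in J$,
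$$\langle z_i,R^{r_j-r_i}z_j\rangle=\langle y_i,y_j\rangle\ge1/d>5\eta ,$$
so $r_i=r_j$ by Lemma 5.1. Rotating all the $y_i$ by a common amount only rotates the output. We may therefore assume that $y_i$ represents $u_i$ for every $i\in J$.

*The vote is correct.* Let position $p$ of $X_v$ hold a column $c$ that is strong at $v$. Then $c$ is weak at no more than one child, so $(y_i)_p=\sigma^c_{u_i}$ for at least $d-3$ indices $i\in J$. Hence the sum $\sum_{i\in I}\sigma_v^c\,(y_i)_p$ arises from $\sum_{i=1}^d\sigma_v^c\sigma_{u_i}^c$ by altering or dropping at most three terms. The latter sum exceeds 6, because $v$ is unmarked for $c$. So the former sum is positive, and the majority at $p$ is $\sigma_v^c$. ∎

## 7 Finding Siblings

Consider a level of the tree whose vertices all satisfy the reconstruction guarantee in every segment. For distinct vertices $u,v$ of this level, define
$$\hat\theta(u,v)=\operatorname*{median}_{1\le w\le W}\ \operatorname{sim}\big(\hat X_u^w,\hat X_v^w\big)\ \in[0,1].$$

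**Lemma 7.1** $|\hat\theta(u,v)-\theta(u,v)|\le6\eta$.

**Proof:** By Lemma 4.3(c), it suffices to show that the similarity in each useful segment is within $6\eta$ of $\theta(u,v)$. In such a segment both vertices are intact, so we may rotate their words to represent them. Lemma 5.1 then gives the upper bound. The lower bound is trivial if $\theta(u,v)\le\eta$. Otherwise no vertex on the path from $u$ to $v$ is marked, so $u$ and $v$ have the same layout, and Lemma 5.1 gives the lower bound too. ∎

We use the four-point test in multiplicative form.

**Lemma 7.2** *Distinct vertices $u,v$ of the level are siblings if and only if*
$$\hat\theta(u,x)\,\hat\theta(v,y)-\hat\theta(u,v)\,\hat\theta(x,y)\le24\eta\tag{4}$$
*for all $x,y$ in the level such that $u,v,x,y$ are distinct.*

**Proof:** Let $D=\theta(u,x)\theta(v,y)-\theta(u,v)\theta(x,y)$. All factors lie in $[0,1]$, so by Lemma 7.1 the left side of (4) is within $24\eta$ of $D$.

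If $u$ and $v$ have a common parent $p$, then
$$\theta(u,x)\theta(v,y)=\theta(u,v)\,\theta(p,x)\theta(p,y)\le\theta(u,v)\theta(x,y).$$
So $D\le0$, and (4) holds.

If they have different parents $p$ and $p'$, let $x$ be a sibling of $u$ and let $y$ be a sibling of $v$. By (2),
$$D=\theta(u,x)\,\theta(v,y)\,\big(1-\theta(p,p')^2\big)\ge\Big(\frac{16}{d}\Big)^2\cdot\frac2d=512\eta .$$
So (4) fails for this $x$ and $y$. ∎

> **Algorithm 2:** Reconstruction of the tree
>
> 1. Read the $W$ words of each leaf. Let the current level be the set of leaves.
> 2. Repeat $h$ times:
>    - Compute $\hat\theta$ for all pairs in the current level.
>    - Group the level into sets of $d$ siblings by the test of Lemma 7.2. If the test does not yield such a partition, report failure.
>    - Create a parent for each group, and compute each of its $W$ words by Algorithm 1. The parents form the new current level.

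**Proof of Theorem 1.1:** The conclusions of Lemma 4.3 hold with probability $1-n^{-\omega(1)}$. Assume that they do. The leaves satisfy the reconstruction guarantee. If a level has been identified correctly and satisfies the guarantee, then Lemma 7.2 shows that it is grouped correctly, and Lemma 6.1 shows that the parents satisfy the guarantee. By induction, Algorithm 2 outputs the true tree.

Each of the $h$ levels requires at most $n^{4\log d}$ evaluations of (4), and polylogarithmic time for each median and each merge. The running time is therefore polynomial in $n$. Only the first $WL+h=o(\log^2n)$ bits of each leaf are read. ∎
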